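\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\kk}{\vc{k}}
\newcommand{\mm}{\vc{m}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\from}{\colon}
\newcommand{\demph}[1]{\textbf{\textup{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\pr}{pr}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{remarks}[thm]{Remarks}

\title{A characterization of entropy\\ for invertible quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\sloppy
\maketitle

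\begin{abstract}\noindent
The chain rule for entropy makes sense for quantum measurements, with
operators as weights. We study it for measurements whose Kraus operators are
invertible elements of an arbitrary unital $C^*$-algebra. The symmetric
solutions that vanish on unitaries and are bounded on some open set
correspond exactly to traces, through the Fuglede--Kadison determinant. If
the algebra has no one-dimensional representation, then positivity can
replace both vanishing and boundedness; classically, this is false. On a von
Neumann factor, every symmetric solution that takes values in the factor and
is bounded on some open set is an energy change plus a multiple of a single
entropy, the latter occurring only when the factor is finite.
\end{abstract}

\section{Introduction}

Most axiomatic treatments of the Shannon entropy
\[
H(\vc{p}) = -\sum_i p_i \log p_i
\]
rest on the chain rule: the entropy of a two-stage experiment is that of the
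first stage plus the expected entropy of the second. Faddeev~\cite{Fadd}
showed that this rule, with symmetry and continuity, determines $H$ up to
scale. The corresponding theorem for relative entropy goes back to Kannappan
and Ng~\cite{KaNg}. Leinster~\cite{Lein}, building on Baez and
Fritz~\cite{BaFr}, found a short proof of it. He also drew attention to a
contrast: the $q$-deformations of these quantities can be characterized with
no regularity hypothesis, while the theorems for $q = 1$ require one.

Quantum experiments are performed in stages too. A measurement with $n$
outcomes is described by operators $\kk = (k_1, \ldots, k_n)$ satisfying
$\sum k_i^* k_i = 1$. If outcome $i$ is followed by a second measurement
$\mm^i$, then the whole procedure $\kk \circ (\mm^1, \ldots, \mm^n)$ has
operators $m^i_j k_i$. Suppose that measurements have a cost, whose expected
value is given by an observable $I(\kk)$. To say that costs add up over the
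stages, whatever the initial state, is to say that
\begin{equation}
\label{eq:chain}
I\bigl(\kk \circ (\mm^1, \ldots, \mm^n)\bigr)
=
I(\kk) + \sum_{i = 1}^n k_i^* \, I(\mm^i) \, k_i.
\end{equation}
For positive scalars $k_i$, this is the chain rule for entropy. For pairs of
positive scalars, its first coordinate is the chain rule for relative
entropy. We solve it when the $k_i$ are invertible elements of any unital
$C^*$-algebra. Invertibility is the analogue of full support; such
measurements are called logically reversible (see~\cite{UeKi}).

The basic solution is easily described. On the $d \times d$ matrices, or on
any finite von Neumann factor, let $\tr$ be the normalized trace and let
$\Det(p) = \exp \tr(\log p)$ be the Fuglede--Kadison determinant~\cite{FuKa}
of a positive invertible element $p$. Put
\begin{equation}
\label{eq:det-ent}
H_{\tr}(\kk) = -\sum_i p_i \log \Det(p_i),
\qquad
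p_i = k_i^* k_i.
\end{equation}
Since $\sum \Det(p_i) \leq \sum \tr(p_i) = 1$, the numbers $-\log \Det(p_i)$
are the ideal word lengths of a code for the outcomes, chosen without
knowledge of the state. The observable $H_{\tr}(\kk)$ gives the mean length.

Our first result, Theorem~\ref{thm:trace}, says that this construction
accounts for everything. Over any unital $C^*$-algebra, a solution
of~\eqref{eq:chain} that is symmetric, vanishes on unitaries and is bounded
on some open set has the form $-\sum p_i T(\log p_i)$, for a unique trace $T$
with values in the commutant. In particular, a nonzero such solution exists
just when the algebra has a tracial state.

The second, Theorem~\ref{thm:pos}, shows that noncommutativity can do the
work of a regularity hypothesis. If the algebra has no one-dimensional
representation, then every positive symmetric solution comes from a positive
trace. Thus, already for a qubit, positivity, symmetry and the chain rule
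determine~\eqref{eq:det-ent} up to scale, with no assumption of continuity or
measurability. For ordinary probability distributions this fails, by an
example of Dar\'oczy and Maksa~\cite{DaMa}.

The third, Theorem~\ref{thm:energy}, removes the vanishing axiom from the
first. For a von Neumann factor, the only new solutions with values in the
factor come from the energy changes $\sum k_i^* h k_i - h$.

Earlier characterizations of quantum entropies, from Petz~\cite{Petz} to
Longo~\cite{Long}, concern real-valued functions of states. To our knowledge,
the three theorems here are new even for $2 \times 2$ matrices;
Remark~\ref{rmk:history} compares them with the literature. Each is given a
section of its own.

\section{Entropy and traces}

Throughout, $A \subseteq B$ are $C^*$-algebras with the same unit.
Measurements come from $A$, and their costs lie in the self-adjoint part
$B_\sa$ of $B$. The main cases are $B = A$ and the algebra $B$ of all bounded
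operators on a Hilbert space. Write $G$ for the group of invertible elements
of $A$, write $P$ for the set of positive invertible elements, and put
\[
Z = \{ z \in B : za = az \text{ for all } a \in A \}.
\]
For $n \geq 1$, the set of \demph{measurements} with $n$ outcomes is
\[
\Delta_n(A) = \Bigl\{ \kk \in G^n : \sum k_i^* k_i = 1 \Bigr\},
\]
with the norm topology. The \demph{effects} of $\kk$ are the elements $p_i =
k_i^* k_i$.

By a \demph{trace} we mean a bounded linear map $T \from A \to Z$ such that
$T(xy) = T(yx)$. It is \demph{Hermitian} if $T(x^*) = T(x)^*$, and in that
case we define
\[
H_T(\kk) = -\sum_i p_i \, T(\log p_i) \in B_\sa.
\]
We will be concerned with the following properties of a sequence of functions
$(I \from \Delta_n(A) \to B_\sa)_{n \geq 1}$.

\begin{description}
\item[Boundedness somewhere]
$I$ is bounded on some nonempty open subset of $\Delta_2(A)$.

\item[Symmetry]
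$I(k_1, \ldots, k_n)$ does not depend on the order of the $k_i$.

\item[Vanishing]
$I(u) = 0$ for all $u \in \Delta_1(A)$, that is, for all unitaries $u$.

\item[Chain rule]
Equation~\eqref{eq:chain} holds for all $\kk \in \Delta_n(A)$ and $\mm^i \in
\Delta_{n_i}(A)$, where
\[
\kk \circ (\mm^1, \ldots, \mm^n)
=
(m^1_1 k_1, \ldots, m^1_{n_1} k_1, \ \ldots, \
m^n_1 k_n, \ldots, m^n_{n_n} k_n).
\]
\end{description}

The first three clearly hold for $H_T$. The fourth follows from the identity
of Fuglede and Kadison,
\begin{equation}
\label{eq:fk}
T\bigl(\log (g^* a g)\bigr) = T(\log a) + T\bigl(\log (g^* g)\bigr)
\qquad (a \in P,\ g \in G).
\end{equation}
(Along a smooth path $a_t$ from $1$ to $a$ in $P$, the derivative of $T(\log
a_t)$ is $T(a_t^{-1} a_t')$, which is unchanged when $a_t$ is replaced by
$g^* a_t g$.)

\begin{thm}
\label{thm:trace}
For a sequence of functions $(I \from \Delta_n(A) \to B_\sa)_{n \geq 1}$, the
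following are equivalent:
\begin{enumerate}
\item
$I$ is bounded somewhere and satisfies symmetry, vanishing and the chain
rule;
\item
$I = H_T$ for some Hermitian trace $T \from A \to Z$.
\end{enumerate}
The trace $T$ is unique.
\end{thm}

The plan for proving that (i) implies (ii) is to build a representation of
$G$ out of $I$, show that it is continuous, and differentiate it. This yields
a symmetric Hochschild cocycle, from which we extract the trace. The first
step does not use boundedness.

\begin{lemma}
\label{lemma:F}
Let $I$ satisfy symmetry, vanishing and the chain rule. Then there is a
function $\phi \from P \to B_\sa$ such that the functions
\[
F(a_1, \ldots, a_n) = \phi(a_1 + \cdots + a_n) - \sum_i \phi(a_i)
\qquad (a_i \in P)
\]
satisfy $I(\kk) = F(p_1, \ldots, p_n)$ and
\begin{equation}
\label{eq:equiv}
F(g a_1 g^*, \ldots, g a_n g^*) = g F(a_1, \ldots, a_n) g^*
\qquad (g \in G).
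\end{equation}
\end{lemma}

\begin{proof}
For unitaries $u_i$ and $u$, the chain rule and vanishing give
\[
I(u_1 k_1, \ldots, u_n k_n) = I(\kk),
\qquad
I(k_1 u, \ldots, k_n u) = u^* I(\kk) u.
\]
By the first equation, $I(\kk)$ depends only on the effects; call it $I[p_1,
\ldots, p_n]$. Given $a_i \in P$, choose $g \in G$ with $g g^* = \sum a_i$
and put
\[
F(a_1, \ldots, a_n)
=
g \, I\bigl[g^{-1} a_1 (g^*)^{-1}, \ldots, g^{-1} a_n (g^*)^{-1}\bigr] \, g^*.
\]
By the second equation, this is independent of $g$, and~\eqref{eq:equiv}
follows. Moreover, $F$ is symmetric and
\begin{equation}
\label{eq:group}
F(a_1, \ldots, a_n) = F(a_1 + a_2, a_3, \ldots, a_n) + F(a_1, a_2).
\end{equation}
Indeed, by~\eqref{eq:equiv} we may suppose that $\sum a_i = 1$, and then this
is an instance of the chain rule.

Consequently, the operation $(a, w) + (b, w') = (a + b,\, w + w' - F(a, b))$
makes $P \times B_\sa$ into a commutative cancellative semigroup. Its group
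of differences contains $B_\sa$, embedded by $w \mapsto (a, w) - (a, 0)$ for
any $a$. As $B_\sa$ is divisible, the group retracts onto it. Let $\phi(a)$
be the image of $(a, 0)$ under a retraction. Then $F(a, b) = \phi(a + b) -
\phi(a) - \phi(b)$, and~\eqref{eq:group} gives the formula for all $n$.
\end{proof}

For real $t_i > 0$ and $a \in P$, equation~\eqref{eq:equiv} with $g$ unitary
and then with $g = a^{1/2}$ shows that
\begin{equation}
\label{eq:scalars}
F(t_1, \ldots, t_n) \in Z,
\qquad
F(t_1 a, \ldots, t_n a) = a F(t_1, \ldots, t_n).
\end{equation}

In the next two lemmas, $I$ satisfies condition~(i) of the theorem. Write
$\eta(t) = t \log t$. We use the following result of Diderrich~\cite{Dide}.
Suppose that $f \from [0, 1] \to \R$ vanishes at $0$ and $1$, is bounded on
some nondegenerate interval, and satisfies
\[
f(x) + (1 - x) f\Bigl(\frac{y}{1 - x}\Bigr)
=
f(y) + (1 - y) f\Bigl(\frac{x}{1 - y}\Bigr)
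\]
for $x, y \in [0, 1)$ with $x + y \leq 1$. Then $f(x)$ is a constant multiple
of $\eta(x) + \eta(1 - x)$.

\begin{lemma}
\label{lemma:bdd}
The function $F(a_1, \ldots, a_8)$ is bounded near $(1, \ldots, 1)$, and there
is $z \in Z_\sa$ such that $F(t, t') = (\eta(t + t') - \eta(t) - \eta(t'))z$
for all real $t, t' > 0$.
\end{lemma}

\begin{proof}
By hypothesis, $F$ is bounded near some $(a_0, b_0) \in P^2$. Expanding in
terms of $\phi$ gives
\begin{align*}
F(a_0 + x, a_0 - x) = {} & F(a_0, a_0) + F(a_0 + x, b_0) - F(a_0, b_0 + x) \\
& + F(a_0 - x, b_0 + x) - F(a_0, b_0),
\end{align*}
which is bounded for small $x \in A_\sa$. By~\eqref{eq:equiv}, the same is
true of $F(1 + x, 1 - x)$. Applying~\eqref{eq:equiv} again, with $g = ((a +
b)/2)^{1/2}$, we find that $F(a, b)$ is bounded near $(t, t)$ for each $t >
0$. Grouping the eight arguments in pairs three times proves the first
statement.

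For the second, put $z = F(1, 1)/\eta(2)$. Apply Diderrich's theorem to $f(t)
= \omega(F(t, 1 - t))$ for each state $\omega$ of $B$, and use the
homogeneity of $F$.
\end{proof}

Let $E$ be the abelian group $A_\sa \oplus B_\sa$. Regard $B_\sa$ as a
subgroup, let $\pr \from E \to A_\sa$ be the projection, and put $s(a) = (a,
\phi(a))$ for $a \in P$. Then $s(P)$ and $B_\sa$ generate $E$, and
\begin{equation}
\label{eq:s}
F(a_1, \ldots, a_n) = s(a_1 + \cdots + a_n) - \sum_i s(a_i).
\end{equation}
For $g \in G$, the map $a \mapsto \phi(g a g^*) - g \phi(a) g^*$ is additive
on $P$, by~\eqref{eq:equiv}, so it extends additively to $A_\sa$. Hence there
is an action $\theta$ of $G$ on the group $E$ determined by
\[
\theta(g) s(a) = s(g a g^*),
\qquad
\theta(g) w = g w g^*
\qquad (a \in P,\ w \in B_\sa).
\]

Recall that for $0 < r \leq 1$, an \demph{$r$-norm} is defined like a norm,
with the triangle inequality replaced by $\|\xi + \xi'\|^r \leq \|\xi\|^r +
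\|\xi'\|^r$.

\begin{lemma}
\label{lemma:rep}
The group $E$ can be made into a complete $r$-normed real vector space, for
some $r$, in such a way that:
\begin{enumerate}
\item
$\pr$ is bounded and linear, and $B_\sa$ inherits its usual linear structure
and topology;
\item
on the identity component of $G$, the action $\theta$ is a norm-continuous
homomorphism into the bounded linear operators on $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t > 0$ and $\xi \in E$, define
\[
t\xi = \theta(\sqrt{t}\,)\xi - \eta(t) (\pr \xi) z.
\]
On $B_\sa$ this is ordinary multiplication, while $t s(a) = s(ta) - \eta(t) a
z$. It is additive in $\xi$ and commutes with $\theta$. It is additive in $t$
by~\eqref{eq:scalars} and Lemma~\ref{lemma:bdd}, and multiplicative in $t$
because $\eta(tt') = t\eta(t') + t'\eta(t)$. So it extends to a real vector
space structure for which $\pr$ and every $\theta(g)$ are linear.

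We claim that there are $\varepsilon \in (0, 1)$ and $K$ such that, for
$\lambda_j \in \R$,
\begin{equation}
\label{eq:rel}
\Bigl\| \sum_{j = 1}^8 \lambda_j s(a_j) \Bigr\| \leq K \max_j |\lambda_j|
\quad\text{whenever}\quad
\|a_j - 1\| \leq \varepsilon, \ \ \sum_{j = 1}^8 \lambda_j a_j = 0.
\end{equation}
The sum on the left lies in $B_\sa$, so its norm makes sense. We may rescale
so that $\max |\lambda_j| = \varepsilon$. Writing $t_j = 1 + \lambda_j$, the
sum is then
\[
F(a_1, \ldots, a_8) - F(t_1 a_1, \ldots, t_8 a_8) - \sum_j \eta(t_j) a_j z,
\]
and the claim follows from Lemma~\ref{lemma:bdd}.

Define $\kappa \from A_\sa \to E$ by $\kappa(0) = 0$ and
\[
\kappa(x) = \frac{\|x\|}{\varepsilon}
\bigl( s(1 + \hat{x}) - s(1 - \hat{x}) \bigr),
\qquad
\hat{x} = \frac{\varepsilon x}{2\|x\|}.
\]
Then $\kappa$ is homogeneous and $\pr \kappa(x) = x$. By~\eqref{eq:rel}, there
is $K'$ such that for all $x, y \in A_\sa$ and all $g$ in a neighbourhood of
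$1$,
\begin{align*}
\|\kappa(x + y) - \kappa(x) - \kappa(y)\| & \leq K'(\|x\| + \|y\|), \\
\|\theta(g)\kappa(x) - \kappa(g x g^*)\| & \leq K'\|x\|.
\end{align*}
By the first inequality, $\|\pr \xi\| + \|\xi - \kappa(\pr \xi)\|$ is a
quasinorm on $E$. It is complete, as the subspace $B_\sa$ and the quotient
$A_\sa$ are. The Aoki--Rolewicz theorem (\cite{KPR}, Chapter~1) states that
every quasinorm is equivalent to an $r$-norm for some $r$; we fix one. By the
second inequality, the operators $\theta(g)$ are uniformly bounded for $g$
near $1$.

It remains to show that
\[
m(t) = \sup \{ \|\theta(e^x) - 1\| : x \in A,\ \|x\| \leq t \},
\]
which is finite for small $t$, tends to $0$ with $t$. Let $\|x\| \leq t$ and
$Y = \theta(e^x) - 1$. The operators induced by $Y$ on $A_\sa$ and $B_\sa$
have norm $O(t)$. So we can write $Y\xi = \kappa(v) + w$, where $\|v\| =
O(t\|\xi\|)$ and $w \in B_\sa$ has norm $O(\|Y\| \|\xi\|)$. Applying $Y$ once
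more shows that $\|Y^2\| \leq K'' t \|Y\|$ for a constant $K''$. Since $2Y =
(\theta(e^{2x}) - 1) - Y^2$, we obtain
\[
\bigl(2^r - (K'' t)^r\bigr) \|Y\|^r \leq m(2t)^r.
\]
Hence $m(t) \leq \frac{2}{3} m(2t)$ for all small $t$, as required.
\end{proof}

The remaining ingredients concern only $A$ and $B$. Write $C^*(A, Z)$ for the
$C^*$-algebra generated by $A$ and $Z$.

\begin{lemma}
\label{lemma:irred}
Let $\pi$ be an irreducible representation of $C^*(A, Z)$, and let $a \in A$
and $\zeta \in Z$. If $\pi(a\zeta) = 0$ then $\pi(a) = 0$ or $\pi(\zeta) =
0$.
\end{lemma}

\begin{proof}
For $a' \in A$ and $\zeta' \in Z$ we have $a (a' \zeta') \zeta = \zeta'
(a\zeta) a'$. So $\pi(a) \pi(b) \pi(\zeta) = 0$ for all $b \in C^*(A, Z)$,
and every nonzero vector is cyclic for $\pi$.
\end{proof}

\begin{propn}
\label{propn:cocycle}
Let $d \from A \times A \to B$ be a bounded symmetric bilinear map such that
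\begin{equation}
\label{eq:hoch}
x\, d(y, y') - d(xy, y') + d(x, yy') - d(x, y)\, y' = 0
\end{equation}
for all $x, y, y' \in A$. Then there is a trace $T \from A \to Z$ such that
\begin{equation}
\label{eq:cobdy}
d(x, y) = x T(y) - T(xy) + T(x) y.
\end{equation}
\end{propn}

\begin{proof}
By~\eqref{eq:hoch}, the product
\[
(x, w)(y, w') = (xy,\ xw' + wy + d(x, y))
\]
makes $A \oplus B^{**}$ into a Banach algebra (under an equivalent norm), with
unit $(1, -d(1, 1))$. It contains $A \oplus B$ as a closed subalgebra and
$B^{**}$ as an ideal of square zero. Since $d$ is symmetric, the map $\iota(x)
= (x, 0)$ preserves commutators.

\emph{Construction of $T$.} Let $C \subseteq A$ be a commutative
$C^*$-subalgebra containing $1$. For $x, y \in C$, the element $d(x, y) =
\iota(x)\iota(y) - \iota(xy)$ commutes with $\iota(C)$, hence with $C$. Choose
an invariant mean $M$ on the unitary group of $C$, and define $T_C \from C \to
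B^{**}$ by the weak$^*$ average
\[
T_C(x) = M_u \bigl( u^* d(u, x) \bigr).
\]
Then $T_C$ is linear, $\|T_C\| \leq \|d\|$, and its values commute with $C$.
Equation~\eqref{eq:hoch} gives
\[
d(x, y) = u^* d(ux, y) - u^* d(u, xy) + u^* d(u, x) y.
\]
When $x$ is unitary, the first term on the right has mean $x T_C(y)$. So by
linearity, \eqref{eq:cobdy} holds on $C$, with $T_C$ in place of $T$. This
says that $\iota_C = \iota - T_C$ is an algebra homomorphism on $C$. It is
unital, because $\iota_C(1)$ is an invertible idempotent.

Let $x \in C_\sa$ and $u_t = e^{itx}$, for $t > 0$. Then
\begin{equation}
\label{eq:exp}
\exp(it\,\iota(x))
=
\iota_C(u_t) \bigl(1 + it\, T_C(x)\bigr)
=
\bigl(u_t,\ it\, u_t T_C(x) - T_C(u_t)\bigr).
\end{equation}
Let $w_t(x) \in B$ denote the second coordinate of the left-hand side. It is
continuous in $x \in A_\sa$, does not involve $C$, and satisfies
\[
\bigl\| T_C(x) - (it)^{-1} u_t^* w_t(x) \bigr\| \leq \|d\|/t.
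\]
Hence the maps $T_C$ combine to give a continuous function $T \from A_\sa \to
B$, linear on each commutative subalgebra.

\emph{$T$ takes values in $Z$.} Let $y \in A$. Conjugation by
$\exp(it\,\iota(x))$ sends $\iota(y)$ to $\iota(u_t y u_t^*)$, which is
bounded in $t$. The elements $\iota_C(u_t)^{\pm 1}$ are also bounded.
By~\eqref{eq:exp}, so is
\[
\bigl(1 + itT(x)\bigr)\, \iota(y)\, \bigl(1 - itT(x)\bigr)
=
\iota(y) + it[T(x), y].
\]
Therefore $[T(x), y] = 0$.

\emph{$T$ is additive.} For $x \in A_\sa$ we have
\begin{equation}
\label{eq:diag}
d(x, x) = 2x T(x) - T(x^2).
\end{equation}
In particular, $d$ takes values in $C^*(A, Z)$. It suffices to prove that $\pi
T$ is additive for each irreducible representation $\pi$ of that algebra.

Suppose first that $\pi(A)$ is not commutative. For $x, y \in A_\sa$, the
parallelogram law applied to~\eqref{eq:diag} shows that $x\alpha + y\beta \in
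Z$, where
\[
\alpha = T(x + y) + T(x - y) - 2T(x),
\qquad
\beta = T(x + y) - T(x - y) - 2T(y).
\]
Taking commutators with $y$ and with $x$ gives $[x, y]\alpha = [x, y]\beta =
0$. Adding,
\[
[x, y] \bigl( T(x + y) - T(x) - T(y) \bigr) = 0.
\]
By Lemma~\ref{lemma:irred}, $\pi T$ is additive on the pairs $(x, y)$ with
$\pi([x, y]) \neq 0$. These pairs are dense, since a nonzero polynomial map
cannot vanish on an open set. Continuity finishes this case.

If $\pi(A)$ is commutative, then it is central in the image of $\pi$ and so
consists of scalars. Thus $A = J + \C 1$, where $J = A \cap \ker \pi$. Let
$(j_\lambda)$ be an approximate unit for $J$. For $x \in J_\sa$,
equations~\eqref{eq:hoch} and~\eqref{eq:diag} give
\[
\pi d(x^2, j_\lambda) = \pi d(x, x j_\lambda)
\longrightarrow \pi d(x, x) = -\pi T(x^2).
\]
So $\pi T(y) = -\lim \pi d(y, j_\lambda)$ for positive $y \in J$, and hence
for all $y = y_+ - y_-$ in $J_\sa$. This expression is additive in $y$.
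Finally, $T(y + t) = T(y) + tT(1)$ for real $t$, so $\pi T$ is additive on
$A_\sa$.

\emph{$T$ is a trace.} Extend $T$ complex-linearly to $A$. For $y \in A_\sa$,
conjugation by $\exp(i\,\iota(y))$ acts on both coordinates as conjugation by
$v = e^{iy}$. Hence $w_t(v x v^*) = v w_t(x) v^*$, and so $T(v x v^*) = v T(x)
v^* = T(x)$. Differentiating in $y$ gives $T([y, x]) = 0$. Now~\eqref{eq:cobdy}
follows by polarizing~\eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Assume~(i). The bounded operators on $E$ form a complete $r$-normed algebra,
in which the series for $\exp$, and for $\log$ near $1$, converge and obey the
usual identities. So by Lemma~\ref{lemma:rep}, the formula $D(x) = n \log
\theta(e^{x/n})$, for large $n$, defines a continuous map $D$ on $A$ with
$\theta(e^x) = \exp D(x)$. The limits
\[
n \log(e^{x/n} e^{y/n}) \to x + y,
\qquad
n^2 \log(e^{x/n} e^{y/n} e^{-x/n} e^{-y/n}) \to [x, y]
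\]
hold in both algebras. Hence $D$ is real-linear and preserves commutators. On
$A_\sa$ and $B_\sa$, the operator $D(x)$ induces $v \mapsto xv + vx^*$.

The complexification $E_\C$ has subspace $B$ and quotient $A$. Define
operators on $E_\C$ by
\[
L(x) = \tfrac{1}{2} \bigl( D(x) - iD(ix) \bigr),
\qquad
R(x) = \tfrac{1}{2} \bigl( D(x^*) + iD(ix^*) \bigr).
\]
They are complex-linear in $x$, and on $A$ and $B$ they induce left and right
multiplication by $x$, respectively. Expanding the brackets gives
\[
[L(x), L(y)] = L([x, y]),
\qquad
[L(x), R(y)] = 0.
\]
Unitaries fix $s(1)$, so $D(ix)s(1) = 0$ for $x \in A_\sa$. It follows that
$L(x)s(1) = R(x)s(1)$ for all $x \in A$; call this element $\sigma(x)$. For
self-adjoint $x$ we have $D(x) = L(x) + R(x)$, whence
\begin{equation}
\label{eq:s-exp}
s(e^x) = \theta(e^{x/2}) s(1) = \exp(L(x))\, s(1).
\end{equation}

Now $L(x)\sigma(y) = L(x)R(y)s(1) = R(y)\sigma(x)$, so we can define a bounded
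bilinear map $d \from A \times A \to B$ by
\[
L(x)\sigma(y) = R(y)\sigma(x) = \sigma(xy) + d(x, y).
\]
It is symmetric because $L$ preserves commutators, and the equation
$L(x)R(y')\sigma(y) = R(y')L(x)\sigma(y)$ is exactly~\eqref{eq:hoch}. Let $T$
be the trace supplied by Proposition~\ref{propn:cocycle}, and put $\sigma' =
\sigma - T$. Then
\[
L(x)\sigma'(y) = \sigma'(xy) + T(x)y.
\]
The element $w = s(1) - \sigma'(1)$ lies in $B$, so $w = L(1)w = \sigma(1) -
\sigma'(1) - T(1) = 0$. By induction, $L(x)^n s(1) = \sigma'(x^n) + n x^{n - 1}
T(x)$. Substituting into~\eqref{eq:s-exp},
\[
s(a) = \sigma'(a) + a\, T(\log a)
\qquad (a \in P).
\]
As $\sigma'$ is linear, \eqref{eq:s} gives $I(\kk) = -\sum p_i T(\log p_i)$.
Since $I(\kk)$ is self-adjoint, we may replace $T$ by its Hermitian part. This
proves~(ii).

For uniqueness, suppose that $H_T = 0$. By~\eqref{eq:fk}, the continuous map
$a \mapsto aT(\log a)$ is then additive on $P$, so it extends to a bounded
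linear map $\Lambda \from A \to B$. For $x \in A_\sa$, the equation
$\Lambda(e^{tx}) = t e^{tx} T(x)$ holds for real $t$, and so for complex $t$.
Its left-hand side is bounded on the imaginary axis, which forces $T(x) = 0$.
\end{proof}

\begin{cor}
A unital $C^*$-algebra $A$ has a tracial state if and only if some nonzero
sequence $(I \from \Delta_n(A) \to A_\sa)_{n \geq 1}$ has the four properties
above.
\end{cor}

\begin{proof}
A tracial state is a nonzero Hermitian trace. Conversely, composing a nonzero
Hermitian trace with a suitable state gives a nonzero Hermitian tracial
functional. Its positive and negative parts are unitarily invariant, by
uniqueness of the Jordan decomposition, and so are tracial.
\end{proof}

\begin{remarks}
\begin{enumerate}
\item
Relative entropy appears when $A = B = \C^2$. Let $J(\vc{p} \,\|\, \vc{r})$ be
a real function of pairs of strictly positive distributions that is
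symmetric, is bounded on an open set of two-point pairs, and satisfies the
chain rule of~\cite{Lein}. The theorem applies to $I = (J, 0)$ and shows that
$J$ is a linear combination of $\sum p_i \log p_i$ and $\sum p_i \log r_i$.
The condition $J(\vc{p} \,\|\, \vc{p}) = 0$ leaves only the multiples of
relative entropy.

\item
On a finite factor, the mean of $H_{\tr}(\kk)$ differs from the Shannon
entropy of the outcome by the change in a function of the state. Let $\rho \in
P$ with $\tr \rho = 1$. Outcome $i$ has probability $w_i = \tr(\rho p_i)$ and
leaves the state $\rho_i = k_i \rho k_i^*/w_i$. By~\eqref{eq:fk},
\[
\tr\bigl(\rho H_{\tr}(\kk)\bigr)
=
H(\vc{w}) + \log \Det(\rho) - \sum_i w_i \log \Det(\rho_i).
\]
\end{enumerate}
\end{remarks}

\begin{remark}
\label{rmk:history}
For $A = B = \C$, Theorem~\ref{thm:trace} is Diderrich's theorem, which we
used. For $A = B = \C^m$, it belongs to the theory of recursive information
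measures of several distributions; see Acz\'el and Ng~\cite{AcNg} and the
book of Ebanks, Sahoo and Sander~\cite{ESS}.

Several noncommutative results are related. Ko{\l}odziejek~\cite{Kolo} solved
a form of the fundamental equation of information on symmetric cones, with
real-valued unknowns and no weights. Petz~\cite{Petz} and Longo~\cite{Long}
axiomatized quantum relative entropy using a chain rule along conditional
expectations, and Parzygnat~\cite{Parz} characterized von Neumann entropy as
a functor. Baudot and Bennequin~\cite{BaBe} treated the chain rule as a
cocycle condition, including a quantum version for commuting observables. In
all of these the unknown is real-valued, and the equation is different
from~\eqref{eq:chain}. Fuglede--Kadison determinants also arise as entropies
in ergodic theory and representation theory; see Austin~\cite{Aust}.

The proof draws on several sources. Writing a symmetric cocycle as a
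coboundary, as in Lemma~\ref{lemma:F}, is a classical step (Jessen, Karpf and
Thorup~\cite{JKT}). The space $E$ is a twisted sum in the sense of Kalton and
Peck~\cite{KaPe}. The averaging in Proposition~\ref{propn:cocycle} is the
standard amenability argument~\cite{JohnCBA}. When $d$ is already known to be
the coboundary of a bounded map, that proposition follows from Johnson's
theorem on Lie derivations~\cite{JohnSA}.
\end{remark}

\section{Positive entropy}

Call $I$ \demph{positive} if $I(\kk) \geq 0$ for all $\kk$. A
\demph{character} of $A$ is a unital $*$-homomorphism $A \to \C$. Simple
algebras other than $\C$ have no characters, and neither does $M_d(A')$, for
any $d \geq 2$ and any unital $C^*$-algebra $A'$.

\begin{thm}
\label{thm:pos}
Suppose that $A$ has no characters. For a sequence of functions $(I \from
\Delta_n(A) \to B_\sa)_{n \geq 1}$, the following are equivalent:
\begin{enumerate}
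\item
$I$ is positive and satisfies symmetry and the chain rule;
\item
$I = H_T$ for some positive trace $T \from A \to Z$.
\end{enumerate}
\end{thm}

If $T$ is positive then each term $-p_i T(\log p_i)$ is a product of commuting
positive elements, so (ii) implies (i). Until the end of the proof, assume~(i).
The chain rule gives $I(1) = 0$, and then $I(u) + u^* I(u^*) u = 0$ for
unitary $u$. So $I$ has the vanishing property, and Lemma~\ref{lemma:F}
provides $\phi$ and $F$, with $F \geq 0$. Put
\[
N(x) = F(1 + x, 1 - x) \geq 0
\qquad (x \in A_\sa,\ \|x\| < 1).
\]
The main task is to bound $N$ near $0$. We begin by bounding a compression of
$N$ in certain directions.

\begin{lemma}
\label{lemma:local}
Let $\tau \in P$ and $y \in A$ with $\tau y = y$, and put
\[
V_2 = \{ b + b^* : b \in A,\ \tau b = 2b,\ b\tau = b \},
\qquad
V_4 = \{ x \in A_\sa : \tau x = 2x \}.
\]
Then $y^* N(x) y$ is bounded on $\{ x \in V_2 \cup V_4 : \|x\| \leq 1/2 \}$.
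\end{lemma}

\begin{proof}
Put $\psi(a) = y^* \phi(a) y$ and $G_y = \{ g \in G : y^* g = y^* \}$. For $g
\in G_y$, equation~\eqref{eq:equiv} shows that $\psi(g a g^*) - \psi(a)$
extends to an additive function $\gamma_g(a)$ on $A_\sa$. These functions
satisfy
\begin{equation}
\label{eq:gamma}
\gamma_{gh}(v) = \gamma_g(h v h^*) + \gamma_h(v).
\end{equation}
We may subtract any additive function $\mu$ from $\psi$ without changing
$y^* F y$. Now $\tau \in G_y$, and $\tau v \tau = jv$ for $v \in V_j$. Taking
$\mu = \gamma_\tau/(j - 1)$ on $V_j$ and extending it $\mathbb{Q}$-linearly, we
can therefore arrange that $\gamma_\tau = 0$ on $V_2 + V_4$.

Consider the $C^*$-subalgebra $A_\tau = V_4 + iV_4$. An invertible $g \in 1 +
A_\tau$ lies in $G_y$ and commutes with $\tau$. For $v \in V_4$, comparing
$\gamma_{g\tau}(v)$ with $\gamma_{\tau g}(v)$ gives $4\gamma_g(v) =
\gamma_g(v)$, so $\gamma_g = 0$ on $V_4$. Hence the function $\ell(a) =
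\psi(a) - \psi(1)$ on $P_\tau = P \cap (1 + A_\tau)$ satisfies
\begin{equation}
\label{eq:ell}
\ell(g a g^*) = \ell(a) + \gamma_g(1) = \ell(a) + \ell(g g^*).
\end{equation}
In particular,
\begin{equation}
\label{eq:N4}
y^* N(x) y = y^* N(0) y - \ell(1 - x^2)
\qquad (x \in V_4,\ \|x\| < 1).
\end{equation}
The left-hand side is positive, so $\ell(a) \leq y^* N(0) y$ for all $a \leq
1$ in $P_\tau$. Applying this to the powers of $a$ gives $\ell(a) \leq 0$. So
by~\eqref{eq:ell}, $\ell$ is order-preserving.

It follows that $\ell$ is bounded on $\{ a \in P_\tau : 3/4 \leq a \leq 1 \}$.
Otherwise, choose $a_m$ in this set with $\|\ell(a_m)\| \geq 4^m$, and put
$a'_m = a_m^{-1/2^m}$. The series $a = 1 + \sum_m (a'_m - 1)$ converges in
$P_\tau$, and $1 \leq a'_m \leq a$. Hence $\|\ell(a)\| \geq \|\ell(a'_m)\| \geq
2^m$ for all $m$, which is absurd. By~\eqref{eq:N4}, the lemma holds for
$V_4$.

Now let $x = b + b^* \in V_2$, with $b$ as in the definition. Then $b^2 = 0$
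and $y^* b = 0$. So $\|b\| = \|x\|$, and $g = 1 + b$ lies in $G_y$, with
$g^{-1} = 1 - b$ and $\tau g = g^2 \tau$. The map $v \mapsto g v g^* - v$ sends
$V_2$ into $V_4$ and $V_4$ to $0$. By~\eqref{eq:gamma},
\[
\gamma_g(v) = \gamma_{g^2}(\tau v \tau)
\qquad (v \in V_2 + V_4).
\]
On $V_4$ this reads $\gamma_g = 8\gamma_g$, so $\gamma_g$ vanishes there. On
$V_2$ it then reads $\gamma_g = 4\gamma_g$. Thus $\gamma_g = 0$ on $V_2 +
V_4$, and likewise for $\gamma_{g^{-1}}$. Since $g g^* - 1 \in V_2 + V_4$,
equation~\eqref{eq:gamma} now gives $\gamma_g(1) + \gamma_{g^{-1}}(1) = 0$.
But
\[
1 \pm x = g^{\pm 1} (1 - bb^*) (g^{\pm 1})^*
\]
and $bb^* \in V_4$, so $\psi(1 + x) + \psi(1 - x) = 2\psi(1 - bb^*)$.
Therefore
\[
y^* N(x) y = y^* N(0) y - 2\ell(1 - bb^*),
\]
which is bounded for $\|x\| \leq 1/2$.
\end{proof}

Define
\[
\mathcal{J}
=
\bigl\{ y \in A : y^* N(x) y \text{ is bounded on }
\{ x \in A_\sa : \|x\| \leq 1/24 \} \bigr\}.
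\]
Since $\|y^* N(x) y\| = \|N(x)^{1/2} y\|^2$, this is a right ideal. Since $u^*
N(x) u = N(u^* x u)$ for unitary $u$, it is a two-sided ideal.

\begin{lemma}
\label{lemma:sq-zero}
The closure of $\mathcal{J}$ contains every $c \in A$ with $c^2 = 0$.
\end{lemma}

\begin{proof}
First, $N$ is convex up to a bounded error. Suppose that $x = x_1 + \cdots +
x_4$, with $x_j \in A_\sa$ and $\|4x_j\| < 1$. Positivity of $F$
and~\eqref{eq:scalars} give
\[
\sum_j \phi(1 \pm 4x_j) \leq \phi(4 \pm 4x)
= 4\phi(1 \pm x) + (1 \pm x) F(1, 1, 1, 1).
\]
Adding the two inequalities,
\begin{equation}
\label{eq:convex}
0 \leq 4N(x) \leq \sum_j N(4x_j) + 2F(1, 1, 1, 1).
\end{equation}

Let $f_0 \from [0, \infty) \to [0, 1]$ be continuous and zero near $0$. We
will show that $f_0(|c|) \in \mathcal{J}$. This is enough, as $c$ is a limit
of elements of the form $c f_0(|c|)$. Choose further such functions $f_1,
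\ldots, f_5$ with $f_{j + 1} f_j = f_j$, and put $h_j = f_j(|c|)$.

Let $c = v|c|$ be the polar decomposition in $A^{**}$, and let $A_c$ be the
closure of $|c| A |c|$. Because $c^2 = 0$, the projections $v^* v$ and $v v^*$
are orthogonal, and
\[
(a_{ij}) \mapsto a_{11} + a_{12} v^* + v a_{21} + v a_{22} v^*
\]
embeds $A_c \otimes M_2(\C)$ into $A$. We identify it with its image, so that
$a = a \otimes e_{11}$ for $a \in A_c$. Write $S = e_{11} - e_{22}$.

Given $x \in A_\sa$ with $\|x\| \leq 1/24$, put $a = h_4 x h_4 \in A_c$ and
\begin{align*}
x_1 & = (1 - h_4) x h_2 + h_2 x (1 - h_4), &
x_2 & = x - a - x_1, \\
x_3 & = a \otimes e_{22}, &
x_4 & = a \otimes S.
\end{align*}
Then $x = \sum x_j$ and $\|x_j\| \leq 3\|x\|$, so $\|4x_j\| \leq 1/2$.
By~\eqref{eq:convex}, it suffices to bound each $h_0 N(4x_j) h_0$ independently
of $x$. We use Lemma~\ref{lemma:local}, with choices of $\tau$ and $y$ that do
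not depend on $x$.

For $x_1$, take $y = h_0$ and $\tau = 2 - h_3$; then $x_1 \in V_2$. For $x_2$
and $x_3$, take $y = h_0$ and $\tau = 2 - h_1$; both lie in $V_4$, since $h_1
x_2 = h_1 x_3 = 0$. For $x_4$, consider the projections $Q_\pm = \frac{1}{2}(1
\pm (e_{12} + e_{21}))$ in $M_2(\C)$, and take
\[
y_\pm = h_0 \otimes Q_\pm e_{11},
\qquad
\tau_\pm = 1 + h_5 \otimes Q_\mp.
\]
Since $S = Q_- S Q_+ + Q_+ S Q_-$, we have $x_4 \in V_2$ for either choice of
sign, with $b = a \otimes Q_\mp S Q_\pm$. So $N(4x_4)^{1/2} y_\pm$ is bounded.
As $y_+ + y_- = h_0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\pi$ be any unital representation of $A$ on a nonzero Hilbert space. As
$A$ has no characters, there is a self-adjoint element whose image under $\pi$
has at least two points in its spectrum. Functional calculus then gives
positive contractions $h, y, y' \in A$ such that
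\begin{equation}
\label{eq:hyy}
hy = y, \qquad hy' = 0, \qquad \pi(y) \neq 0, \qquad \pi(y') \neq 0.
\end{equation}
In particular $y'y = 0$, so every element of $yAy'$ has square zero. If $\pi$
is irreducible then $\pi(yAy') \neq 0$. By Lemma~\ref{lemma:sq-zero}, no
irreducible representation annihilates $\mathcal{J}$. So $\mathcal{J}$ is a
dense ideal in a unital Banach algebra, and $1 \in \mathcal{J}$.

Thus $N$ is bounded near $0$, which means that $I$ is bounded near the
measurement $(2^{-1/2}, 2^{-1/2})$. By Theorem~\ref{thm:trace}, $I = H_T$ for
a Hermitian trace $T$. We must show that $T$ is positive.

Let $x, y \in A$ be positive with $xy = 0$, and let $t > 0$. Put $w = (1 -
e^{-tx})^{1/2}$, so that $wy = 0$. The measurement $\mm$ with positive
operators $((1 \pm w)/2)^{1/2}$ satisfies
\begin{equation}
\label{eq:test}
y H_T(\mm) y = \tfrac{1}{2} y^2 \bigl( t\, T(x) + T(1) \log 4 \bigr).
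\end{equation}
Letting $t \to \infty$ gives $y^2 T(x) \geq 0$. As $y$ commutes with $T(x)$, it
annihilates the negative part of $T(x)$. So by Lemma~\ref{lemma:irred}, $\pi
T(x) \geq 0$ for every irreducible representation $\pi$ of $C^*(A, Z)$ with
$\pi(y) \neq 0$.

Finally, let $x \in A$ be any positive element and $\pi$ any irreducible
representation of $C^*(A, Z)$. Choose $h, y, y'$ as in~\eqref{eq:hyy}. Then
\[
T(x) = T\bigl(h^{1/2} x h^{1/2}\bigr)
+ T\bigl((1 - h)^{1/2} x (1 - h)^{1/2}\bigr).
\]
The first argument on the right annihilates $y'$, and the second annihilates
$y$. Hence $\pi T(x) \geq 0$. Since $\pi$ was arbitrary, $T(x) \geq 0$.
\end{proof}

A bounded tracial functional on a von Neumann factor is a multiple of $\tr$ if
the factor is finite, and zero otherwise. This gives:

\begin{cor}
Let $A = B$ be a von Neumann factor other than $\C$, and let $I$ be a positive
symmetric solution of the chain rule. If $A$ is finite then $I = cH_{\tr}$ for
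some $c \geq 0$. If $A$ is infinite then $I = 0$.
\end{cor}

\begin{remarks}
\begin{enumerate}
\item
For each $A$ with a character $\epsilon$, Theorem~\ref{thm:pos} fails for some
$B$. Take $B = A \oplus \C$, with $A$ embedded by $a \mapsto (a,
\epsilon(a))$. Let $\partial$ be a nonzero derivation of the field $\R$, write
$w_i = \epsilon(p_i)$, and put
\[
I(\kk) = \Bigl( 0,\ \sum_i \frac{(\partial w_i)^2}{w_i} \Bigr).
\]
This is positive and symmetric, and it satisfies the chain rule because $\sum
\partial w_i = 0$. It is nonzero, yet vanishes whenever the $w_i$ are
rational, so it is discontinuous even on scalar measurements. For $A = \C$,
this is in essence the example of Dar\'oczy and Maksa~\cite{DaMa}.

\item
Invertibility cannot simply be dropped. If $A$ has no characters and $T \neq
0$, then $H_T$ has no extension to all tuples with $\sum k_i^* k_i = 1$ that
obeys the chain rule. For suppose it had one. Take $x$, $y$ and $\mm$ as
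in~\eqref{eq:test}, with $\|y\| \leq 1$, and put $\kk = (y, (1 - y^2)^{1/2})$
and $\vc{c} = (2^{-1/2}, 2^{-1/2})$. Then $\kk \circ (\mm, \vc{c}) = \kk \circ
(\vc{c}, \vc{c})$, so $y H_T(\mm) y = y H_T(\vc{c}) y$, that is, $y^2 T(x) =
0$. The end of the proof above now applies to both $T$ and $-T$, giving $T =
0$.

\item
The comparison of $\gamma_{g\tau}$ with $\gamma_{\tau g}$ in
Lemma~\ref{lemma:local} is the device used by Leinster for $q \neq 1$
(\cite{Lein}, Sections~3 and~4): two operations commute, and one of them
rescales the unknown. At $q = 1$ his rescaling factor is trivial. Here a
nontrivial one is recovered by dilating only a part of the algebra that $y$
does not see.
\end{enumerate}
\end{remarks}

\section{Entropy and energy}

We return to an arbitrary $A$ and discard the vanishing axiom. Two kinds of
solution are then available.

Call a linear map $\delta \from A \to B$ \demph{skew} if $\delta(x^*) =
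-\delta(x)^*$. If $\delta$ is a bounded skew derivation, then $\sum k_i^*
\delta(k_i)$ is self-adjoint, as one sees by applying $\delta$ to $\sum k_i^*
k_i = 1$. It satisfies the chain rule by the Leibniz rule. When $\delta(x) =
hx - xh$ with $h \in B_\sa$, it equals
\[
\sum_i k_i^* h k_i - h,
\]
the change in the energy $h$ caused by the measurement.

Also, if $\chi$ is a continuous homomorphism from $G$ to the additive group
$Z_\sa$, then $\sum p_i \chi(k_i)$ satisfies the chain rule.
By~\eqref{eq:fk}, the entropies $H_T$ are of this kind.

\begin{thm}
\label{thm:energy}
For a sequence of functions $(I \from \Delta_n(A) \to B_\sa)_{n \geq 1}$, the
following are equivalent:
\begin{enumerate}
\item
$I$ is bounded somewhere and satisfies symmetry and the chain rule;
\item
there are a bounded skew derivation $\delta \from A \to B$ and a continuous
homomorphism $\chi \from G \to Z_\sa$ such that
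\[
I(\kk) = \sum_i k_i^* \delta(k_i) + \sum_i p_i \chi(k_i).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Only the implication from (i) to (ii) remains. By Theorem~\ref{thm:trace}, it
is enough to find a solution of the form~(ii) that agrees with $I$ on
unitaries. There the chain rule reads
\begin{equation}
\label{eq:unitary}
I(vu) = I(u) + u^* I(v) u.
\end{equation}
The equation $I(vk_1, k_2) = I(\kk) + k_1^* I(v) k_1$ shows that $I(v)$ is
bounded for $v$ near $1$. Also $\|I(v^2) - 2I(v)\| \leq 2\|v - 1\| \|I(v)\|$,
so $\|I(v)\| \leq \frac{2}{3}\|I(v^2)\|$ for $v$ near $1$. Hence $I(v) \to 0$
as $v \to 1$.

Thus, sending $u$ to the affine map $w \mapsto uwu^* + I(u^*)$ of $B_\sa$
defines a continuous homomorphism of Banach--Lie groups. Differentiating and
complexifying, we obtain a bounded skew linear map $\lambda \from A \to B$ such
that $I(e^{tx}) = t\lambda(x) + o(t)$ whenever $x^* = -x$, and
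\[
\lambda([x, y]) = [\lambda(x), y] + [x, \lambda(y)].
\]
This identity says that $x\lambda(y) - \lambda(xy) + \lambda(x)y$ is symmetric
in $x$ and $y$. By Proposition~\ref{propn:cocycle}, $\lambda = \delta + T$ for
a bounded derivation $\delta$ and a trace $T$. Replacing each by its skew
part, we may take both to be skew. After subtracting $\sum k_i^* \delta(k_i)$
from $I$, we have $\lambda = T$. Then~\eqref{eq:unitary} gives
\begin{equation}
\label{eq:path}
I(e^x u) = I(u) + T(x)
\qquad (x^* = -x).
\end{equation}
Now compute $I(ue^x) = I(e^{uxu^*} u)$ by both~\eqref{eq:unitary}
and~\eqref{eq:path}. We find that $I(u)$ commutes with $e^x$. So $I(u) \in
Z_\sa$, and $I$ restricts to a homomorphism on the unitary group.

Define $\chi(g) = I(g|g|^{-1})$. This is continuous and extends $I$ from the
unitaries to $G$, so we need only check that it is a homomorphism. For
unitaries $u, v$ and $a, b \in P$ we have $(ua)(vb) = uv\,(v^* a v)b$. It
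therefore suffices to prove that $\chi(ab) = 0$ for $a, b \in P$. Take the
polar decomposition $a^t b = u_t b_t$, which is smooth in $t \in [0, 1]$.
Applying $T$ to its logarithmic derivative gives
\[
T(\log a) = T(u_t^* u_t') + T\bigl(b_t^{-1/2} b_t' b_t^{-1/2}\bigr).
\]
As $T$ is skew, the term $T(u_t^* u_t')$ is self-adjoint and the other two are
skew-adjoint. So $T(u_t^* u_t') = 0$. By~\eqref{eq:path}, this is the
derivative of $I(u_t)$. Hence $\chi(ab) = I(u_1) = I(u_0) = 0$.
\end{proof}

\begin{cor}
\label{cor:energy}
Let $A = B$ be a von Neumann factor, and let $I$ be a symmetric solution of
the chain rule that is bounded somewhere. Then
\[
I(\kk) = \Bigl( \sum_i k_i^* h k_i - h \Bigr) + c H_{\tr}(\kk)
\]
for some $h \in A_\sa$ and $c \in \R$, where the last term is omitted if $A$
is infinite.
\end{cor}

\begin{proof}
Every derivation of a von Neumann algebra is inner (Kadison~\cite{Kadi},
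Sakai~\cite{Saka}), and a skew one is implemented by a self-adjoint element
$h$. The map $x \mapsto \chi(e^x)$ is a bounded real-linear functional
vanishing on commutators, so it is the real part of a tracial functional. If
$A$ is infinite, it is zero. If $A$ is finite, it is $\mathrm{Re}(c' \tr x)$,
and $c'$ is real because $e^{2\pi i} = 1$. The exponentials generate $G$, so
$\chi(g) = \frac{1}{2} c' \log \Det(g^* g)$.
\end{proof}

\begin{remark}
The $q$-deformed problem is far easier, and the argument of~\cite{Lein}
carries over directly. On a finite factor, insert the weight $\Det(p_i)^{q -
1}$ into the $i$th term of the sum in~\eqref{eq:chain}. With $\vc{c} =
(2^{-1/2}, 2^{-1/2})$, the measurements $\kk \circ (\vc{c}, \ldots, \vc{c})$
and $\vc{c} \circ (\kk, \kk)$ differ by a permutation. For real $q \neq 1$,
every symmetric solution is therefore
\[
I(\kk) = \sum_i \Det(p_i)^{q - 1} k_i^* h k_i - h,
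\qquad
h = \frac{I(\vc{c})}{2^{1 - q} - 1}.
\]
Replacing $h$ by $h + c/(1 - q)$ and letting $q \to 1$ produces the solutions
in Corollary~\ref{cor:energy}. The corollary says that at $q = 1$, every
symmetric solution that is bounded somewhere is such a limit.
\end{remark}

\end{document}
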